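# Multi-frame Service Placement in Edge Clouds: A Nearly Quadratic Approximation Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—When demand can be predicted over $F$ frames, an edge network can prepare for it by relaying service replicas from cloud to cloud. We determine, up to a logarithmic factor, how well such a plan can be approximated in the model of Farhadi et al., for fixed $F$ and arbitrary (service-dependent, not necessarily metric) copying costs. For all sufficiently large $F$, it is NP-hard to serve more than an $O(\log F/F^2)$ fraction of the optimal number of requests, even with unlimited communication and computation. Conversely, a randomized algorithm, polynomial for each fixed $F$, serves an $\Omega(1/F^2)$ fraction in expectation without violating any constraint. The second factor of $F$ comes from large and small replicas competing for the same storage. If replica sizes are within a factor of two, or no replica needs more than half of an edge cloud, the best ratio is $\Theta(1/F)$, assuming NP $\not\subseteq$ BPP.**

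***Index Terms*—Edge computing, multi-frame service placement, hardness of approximation, dependent rounding.**

## I. Introduction

An edge cloud can process a request only if it stores the requested service, and moving a service is expensive. Farhadi et al. [1] model this by revising the placement once per *frame*, under a hard budget, with each new replica copied from the cheapest location that held it in the previous frame. For one frame, they prove that a greedy algorithm has ratio $1/(1+p)$ under conditions that make the objective submodular, where $p$ depends on the spread of costs and sizes. They also extend the approach to a window of several frames and evaluate it on traces, without stating a guarantee. We ask what guarantee any algorithm could give for this extension.

Other guarantees for caching and service placement [2], [3], [4] concern a single placement. Over $F$ frames, the copies of each service form a tree of depth $F$, which creates two difficulties. The first is choosing one tree that covers many users. This is a form of the group Steiner problem, where the loss is linear in the depth [5], [6]. The second is keeping the trees of different services within the storage capacities. Even for paths this contains $F$-dimensional matching, which is hard within a factor $\Omega(F/\log F)$ [7], and within $\Omega(F)$ under randomized reductions [8]. Sparse packing problems of this kind admit an $O(F)$ factor even with arbitrary item sizes [9]. The general framework of [10] combines trees with packing constraints, but allows the constraints to be violated.

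Each difficulty therefore accounts for a linear loss, and we know of no earlier result implying a superlinear one. We show that the two losses multiply, up to a logarithm, when replica sizes are arbitrary. When the sizes are comparable, they only add.

### A. Summary of Contributions

Throughout, $F$ is fixed and copying costs are arbitrary, as the model of [1] permits.

1) We prove that, for large $F$, a ratio better than $O(\log F/F^2)$ is NP-hard to achieve (Theorem 2). This is our main result. The hard instances have service-dependent, non-metric costs and widely differing replica sizes.

2) We show that the exponent 2 is optimal, by a randomized algorithm with ratio $\Omega(1/F^2)$ under all four resource constraints of [1] (Theorem 3).

3) We locate the cause of the second factor. If no edge cloud has to mix large and small replicas, the algorithm has ratio $\Omega(1/F)$, which is tight up to a constant (Theorem 1).

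## II. Problem Formulation

### A. System Model

We use the notation of [1]. There are edge clouds $N$, services $L$, and a remote cloud $n_0$ that always stores every service. Edge cloud $n$ has storage, communication, and computation capacities $R_n,K_n,W_n$. A replica of service $l$ has size $r_l>0$, and a request for $l$ uses $\kappa_l$ units of communication and $\omega_l$ units of computation.

Frame $f\in\{1,\dots,F\}$ has length $T_f$. During it, requests for $l$ arrive at $n$ at a known rate $\lambda^f_{ln}$, and they may be served at $m$ if $a_{lnm}=1$. Copying $l$ from $n'$ to $n$ costs $c_{ln'n}\ge0$, with $c_{lnn}=0$. Deletion is free. The initial placement $\mathbf x^0$ is given.

### B. Underlying Optimization Problem

We choose placements $x^f_{ln}\in\{0,1\}$ and scheduling fractions $0\le y^f_{lnm}\le a_{lnm}x^f_{lm}$ to solve

$$\max\ \sum_f T_f\sum_{l,n,m}\lambda^f_{ln}y^f_{lnm}\tag{1a}$$

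subject to the following constraints in every frame:

$$\sum_m y^f_{lnm}\le1\qquad\forall l,n,\tag{1b}$$

$$\sum_l r_lx^f_{ln}\le R_n\qquad\forall n,\tag{1c}$$

$$\sum_{l,m}\kappa_l\lambda^f_{ln}y^f_{lnm}\le K_n\qquad\forall n,\tag{1d}$$

$$\sum_{l,n}\omega_l\lambda^f_{ln}y^f_{lnm}\le W_m\qquad\forall m,\tag{1e}$$

$$\sum_{l,n}x^f_{ln}\min\{c_{ln'n}:\ n'=n_0\text{ or }x^{f-1}_{ln'}=1\}\le B.\tag{1f}$$

Let OPT be the optimum. An algorithm has *ratio* $\rho$ if it always returns a feasible solution and its expected value is at least $\rho\cdot\mathrm{OPT}$. Our hardness results exclude deterministic algorithms unless P = NP, and randomized ones unless NP $\subseteq$ BPP.

**Definition 1.** *An instance is unmixed if, at each edge cloud $n$, the services with $r_l\le R_n$ either all have $r_l\le R_n/2$ or all have $r_l>R_n/4$. A size class is an interval $(2^{c-1},2^c]$ with $c\in\mathbb Z$. We write $\Delta$ for the number of classes that contain some $r_l$.*

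An instance is unmixed if its sizes are within a factor of two, as in the simulations of [1]. It is also unmixed under the condition $\lfloor R_n/r_l\rfloor\le1$ of [1, Lemma 2].

## III. Complexity Analysis

We use two published results. Below, $\mu$ denotes the uniform probability measure on the relevant finite set.

**Fact 1** ([11], [12]). *For every fixed $\varepsilon>0$, a 3SAT formula can be mapped in polynomial time to an integer $k$ and sets $S_i\subseteq U$ $(i\in\mathbb Z_M)$ with $\mu(S_i)\le1/k$, such that:*

- *if the formula is satisfiable, some $k$ sets $S_{i^*(1)},\dots,S_{i^*(k)}$ cover $U$;*
- *otherwise, for every $t$, any $t$ sets cover measure at most $1-e^{-t/k}+\varepsilon$.*

The bound is usually written with $(1-1/k)^t$ and for $t\le c_0k$, where $c_0$ is any constant. Our form follows because instances with bounded $k$ can be solved exactly, and the bound is trivial for $t\ge k\ln(1/\varepsilon)$.

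**Fact 2** ([13], [14]). *There is an absolute constant $C_0$ with the following property. For every fixed $\delta\in(0,1/2]$, a 3SAT formula can be mapped in polynomial time to a bipartite graph with edge set $E$, an alphabet $\Gamma$ with $|\Gamma|\le\delta^{-C_0}$, and allowed label pairs $\Pi_e\subseteq\Gamma^2$ for each edge $e=(z_1,z_2)$, such that:*

- *if the formula is satisfiable, some labeling $\gamma^*$ of the vertices satisfies every edge;*
- *otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.*

We apply both facts to the same formula, with $\varepsilon=F^{-2}$ and $\delta=F^{-7}$.

### A. Having One Service

We begin with a product of coverage instances. Such recursive compositions go back to [6] and [15]. What we need is an inequality that can charge the coverage to any chosen set of levels.

A *position* of depth $j\le F$ is a sequence $v=((p_1,i_1),\dots,(p_j,i_j))$ in $([k]\times\mathbb Z_M)^j$. Positions form a tree under the prefix order. A position of depth $F$ *covers* $S_{i_1}\times\dots\times S_{i_F}\subseteq U^F$. For a prefix-closed set $\mathcal P$ of positions, let $\mathrm{cov}(\mathcal P)$ be the measure covered by its members of depth $F$.

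In the satisfiable case, call a position *canonical* if all its entries have the form $(p,i^*(p))$. There are $k^j$ canonical positions of depth $j$, and those of depth $F$ cover $U^F$.

**Lemma 1.** *Suppose the formula is unsatisfiable. Let $\mathcal P$ be prefix-closed, with $\nu_j$ positions of depth $j$. For every nonempty $J\subseteq\{1,\dots,F\}$,*

$$\mathrm{cov}(\mathcal P)\le\Big(\frac2{|J|^2}+\varepsilon\Big)\sum_{j\in J}\frac{\nu_j}{k^j}.$$

*Proof.* For $v\in\mathcal P$ of depth $j$, define $C(v)\subseteq U^{F-j}$ as follows. If $j=F$, it is the whole one-point space. Otherwise, it is the union of $S_i\times C(v')$ over the children $v'=(v,(p,i))$ in $\mathcal P$. Put

$$g_j=k^{-j}\sum_{v\in\mathcal P\text{ of depth }j}\mu(C(v)).$$

Then $g_0=\mathrm{cov}(\mathcal P)$, and the union bound gives $g_j\le g_{j+1}$ for $j<F$.

For $z\ge0$ and $\vartheta\in[0,1]$, we have

$$1-e^{-z}\le\frac{2z}{2+z}\le\vartheta^2z+2(1-\vartheta)^2,$$

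since the middle term is the minimum of the right side over $\vartheta$. Fix $v$ of depth $j<F$ and $u'\in U^{F-j-1}$. The slice of $C(v)$ at $u'$ is a union of $t$ sets $S_i$, where $t$ counts the children $v'\in\mathcal P$ with $u'\in C(v')$. By Fact 1, its measure is at most $\vartheta^2t/k+2(1-\vartheta)^2+\varepsilon$. Averaging over $u'$ and summing over $v$ gives

$$g_j\le\vartheta^2g_{j+1}+\big(2(1-\vartheta)^2+\varepsilon\big)\nu_j/k^j.\tag{2}$$

With $\vartheta=0$, this also holds for $j=F$, because $g_F=\nu_F/k^F$.

Let $h=|J|$. Apply (2) at the $t$-th smallest element of $J$ with $\vartheta=(h-t)/(h-t+1)$, and apply $g_j\le g_{j+1}$ at the other levels below $\max J$. The last $\vartheta$ is zero. The first $t-1$ values of $\vartheta$ multiply to $(h-t+1)/h$, so each $\nu_j/k^j$ with $j\in J$ has coefficient at most $2/h^2+\varepsilon$. □

This gives the linear baseline that one expects from [6].

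**Theorem 1.** *For fixed $F\ge4$, it is NP-hard to distinguish $\mathrm{OPT}\ge1$ from $\mathrm{OPT}\le3/F$, even with one service and with storage, communication, and computation unconstrained.*

*Proof.* Create an initially empty edge cloud for each nonempty position, and identify the empty position with $n_0$. Copying into a position of depth $j$ from its parent costs $k^{-j}$. Every other copy between distinct clouds costs 2. Let $B=1$ and $T_f\equiv1$. Add an edge cloud for each $u\in U^F$, with demand $|U|^{-F}$ in frame $F$ only, which can be served exactly at the positions covering $u$.

In the satisfiable case, placing replicas at the canonical positions of depth $j$ in frame $j$ gives value 1. In any feasible solution, the positions occupied in the frame equal to their depth form a prefix-closed set, and (1f) gives $\nu_j\le k^j$. In the unsatisfiable case, Lemma 1 with $J=\{1,\dots,F\}$ bounds the value by $3/F$. □

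### B. Having Replicas of Different Sizes

**Theorem 2.** *There are absolute constants $C$ and $F_0$ such that, for every fixed $F\ge F_0$, it is NP-hard to distinguish instances of (1) with $\mathrm{OPT}\ge1$ from those with*

$$\mathrm{OPT}\le C\,\frac{\log F}{F^2}.$$

*This holds with unconstrained communication and computation, initially empty edge clouds, and demand in the last frame only. The costs are service-dependent and take values in $\{0,1,B+1\}$.*

The idea is to group services into *teams*. In each frame, a team is either a *host*, using servers that it owns, or a *guest* on the servers of a team with much larger replicas. One host replica fills a server, whereas all guests fit together. By Lemma 1, a team that uses a fraction $\psi$ of its own servers earns only $O(\psi/F)$. But using a server shuts out its guests, and we will show that this forces $\psi=O(\log F/F)$ on average. A satisfying labeling lets hosts and guests avoid each other completely.

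*Proof.* We give the construction and then prove three claims.

*Construction (teams):* A team is a tuple $\theta=(o,e,\xi_1,\dots,\xi_F)$, where $o\in\{0,1\}^F$ is its *pattern* and $e=(z_1,z_2)\in E$. We define a distribution $\mathcal D(o,e)$ on teams by drawing the $\xi_j$ independently.

- If $o_j=1$ (host), then $\xi_j=(h_1,h_2)$ consists of two independent, uniformly random functions $\Gamma\to\{0,1\}$.
- If $o_j=0$ (guest), then $\xi_j=(d,\zeta,\sigma,\theta')$. Here $d\in\{1,2\}$, $\zeta\in\{0,1\}$, and $\sigma\in\mathbb Z_M^{F-j}$ are uniform and independent. The team $\theta'$ is drawn from $\mathcal D(o',e')$, where $o'$ is a uniform pattern beginning with $o_1\cdots o_{j-1}1$, and $e'$ is a uniform edge at $z_d$.

Let $\langle o\rangle$ be the integer with binary expansion $o_1\cdots o_F$. Since $\langle o'\rangle>\langle o\rangle$, the recursion is well founded. Let $P(\theta)$ be the probability of $\theta$ when $o$ and $e$ are uniform and independent and $\theta\sim\mathcal D(o,e)$.

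The instance contains *all* teams with $P(\theta)>0$, so the reduction is deterministic. If $t$ teams have patterns above $o$, then at most $|E|(4^{|\Gamma|}+4M^Ft)^F$ teams have pattern $o$. Hence, for fixed $F$, the teams and their probabilities can be listed in polynomial time.

*Construction (services and servers):* Team $\theta$ has a service $(\theta,\alpha,s)$ for each $\alpha=(\alpha_1,\alpha_2)\in\Pi_e$ and each shift $s\in\mathbb Z_M^F$. This defines $L$. Each service of $\theta$ has size $|L|^{\langle o\rangle}$.

For each $j$ with $o_j=1$, the team owns edge clouds, called *servers*,

$$(\theta,j,\tau,\sigma,b),\qquad \tau\in([k]\times\mathbb Z_M)^j,\quad\sigma\in\mathbb Z_M^{F-j},\quad b\in\{0,1\}^2.$$

Each has storage capacity $|L|^{\langle o\rangle}$.

For a position $v$ of depth $j$, write $v+s=((p_1,i_1+s_1),\dots,(p_j,i_j+s_j))$. For a service $l=(\theta,\alpha,s)$, set $\mathrm{loc}(l,\emptyset)=n_0$. For $v$ of depth $j\ge1$, define $\mathrm{loc}(l,v)$ as follows.

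- If $o_j=1$ and $\xi_j=(h_1,h_2)$, then
$$\mathrm{loc}(l,v)=\big(\theta,\ j,\ v+s,\ (s_{j+1},\dots,s_F),\ (h_1(\alpha_1),h_2(\alpha_2))\big).$$
- If $o_j=0$ and $\xi_j=(d,\zeta,\sigma,\theta')$, let $(h'_1,h'_2)$ be the functions of $\theta'$ for frame $j$. Then
$$\mathrm{loc}(l,v)=(\theta',j,v+s,\sigma,b),\qquad b_d=1-h'_d(\alpha_d),\quad b_{3-d}=\zeta.\tag{3}$$

For each $l$, the map $v\mapsto\mathrm{loc}(l,v)$ is injective.

*Construction (demands and costs):* Add an edge cloud with no storage for each $u\in U^F$. In frame $F$, it receives requests for each service $l$ of team $\theta$ at rate $P(\theta)M^{-F}|U|^{-F}$. They can be served exactly at the servers $\mathrm{loc}(l,v)$ for which $v$ covers $u$. There is no other demand, and $T_f\equiv1$.

Let $B=|L||N|$. Copying $l$ from $\mathrm{loc}(l,v)$ to $\mathrm{loc}(l,v')$ costs 1 if $v'$ is a child of $v$. Every other copy between distinct clouds costs $B+1$. Thus the only effect of the budget is to forbid those other copies.

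In a feasible solution, induction on $j$ shows that every replica of $l$ in frame $j$ is at $\mathrm{loc}(l,v)$ for some $v$ of depth at most $j$. Say that $l$ *holds* a position $v$ of depth $j$ if it is at $\mathrm{loc}(l,v)$ in frame $j$. Such a replica must have come from the parent position, so the set $\mathcal P_l$ of held positions is prefix-closed. Under optimal scheduling, the value of the solution is

$$\sum_\theta P(\theta)\,M^{-F}\sum_{\alpha,s}\mathrm{cov}(\mathcal P_{(\theta,\alpha,s)}).\tag{4}$$

*Claim 1: If the formula is satisfiable, then $\mathrm{OPT}\ge1$.*

*Proof of the claim:* For each team, use only the $M^F$ services with $\alpha=(\gamma^*(z_1),\gamma^*(z_2))$. In frame $j$, place each of them at the locations of the canonical positions of depth $j$ and nowhere else. Then (4) equals 1, and it remains to check storage.

Consider a server $(\theta,j,\tau,\sigma,b)$. At most one service of $\theta$ uses it. Indeed, $\tau$ determines $p_1,\dots,p_j$, hence the canonical position, and hence $s_1,\dots,s_j$, while $\sigma$ determines the rest of $s$.

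If a service of $\theta$ uses the server, then $b_d=h_d(\gamma^*(z_d))$ for both $d$. If a guest uses it, then its edge shares some $z_d$ with that of $\theta$, and (3) gives $b_d=1-h_d(\gamma^*(z_d))$. These cases exclude each other. Finally, there are at most $|L|$ guests, each of size at most $|L|^{\langle o\rangle-1}$, so they fit together. This proves Claim 1.

Now suppose the formula is unsatisfiable, and fix a feasible solution. A server $(\theta,j,\tau,\sigma,b)$ is *full* if it stores a service of $\theta$ in frame $j$. It then stores nothing else in that frame. Call $(\theta,j,\tau,\sigma)$ *busy* if at least one of its four servers is full. Let $\psi_j(\theta)$ be the fraction of pairs $(\tau,\sigma)$ that are busy, with $\psi_j(\theta)=0$ if $o_j=0$. Put

$$\Psi=\mathbb E_{\theta\sim P}\sum_{j=1}^F\psi_j(\theta).$$

*Claim 2: The value (4) is at most $132\,\Psi/F^2+|\Gamma|^2e^{-F/8}$.*

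*Proof of the claim:* For a team $\theta$, let $J=\{j:o_j=1\}$. For $j\in J$, every pair consisting of a service of $\theta$ and a position of depth $j$ that it holds fills a different server. So there are at most $4k^jM^F\psi_j(\theta)$ such pairs. If $|J|\ge F/4$, summing Lemma 1 over the services of $\theta$ gives

$$M^{-F}\sum_{\alpha,s}\mathrm{cov}(\mathcal P_{(\theta,\alpha,s)})\le\frac{33}{F^2}\cdot4\sum_j\psi_j(\theta).$$

For the remaining teams, the left side is at most $|\Gamma|^2$. By Hoeffding's inequality, they have total probability at most $e^{-F/8}$. This proves Claim 2.

*Claim 3: $\Psi\le2\Lambda+3$, where $\Lambda=1+8\ln(F|\Gamma|^2)$.*

*Proof of the claim:* Fix $\tau\in([k]\times\mathbb Z_M)^F$, and consider only servers indexed by its prefixes $\tau_{\le j}$.

For $w\in\{0,1\}^{j-1}$ and $e\in E$, perform the following experiment. Draw a uniform pattern $o'$ beginning with $w1$, a team $\theta\sim\mathcal D(o',e)$, and a uniform $\sigma$. Let $\beta(w,e)$ be the probability that $(\theta,j,\tau_{\le j},\sigma)$ is busy. For a vertex $z$, define $\beta(w,z)$ by the same experiment with $e$ a uniform edge at $z$.

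Since $o_j=1$ with probability $1/2$, the quantity $\Psi$ is the average over $\tau$ of $\frac12\mathbb E_{o,e}\sum_j\beta(o_{<j},e)$. It therefore suffices to prove, for our fixed $\tau$, that

$$\mathbb E_{o,e}\sum_j\beta(o_{<j},e)\le4\Lambda+6.\tag{5}$$

*Step 1: few labels correlate with the hosts' choices.* For every busy tuple, fix one $b^*$ whose server is full. Let $z$ lie on side $d$ of the graph, and let $w$ have length $j-1$. In the experiment defining $\beta(w,z)$, let $h_d$ be the function of $\theta$ for frame $j$, and put

$$\chi(w,z,\gamma)=\mathbb E\big[\mathbf 1_{\rm busy}\,(-1)^{b^*_d+h_d(\gamma)}\big].$$

Then

$$\Pr[\text{busy and }b^*_d\ne h_d(\gamma)]=\tfrac12\big(\beta(w,z)-\chi(w,z,\gamma)\big).\tag{6}$$

The variables $(-1)^{h_d(\gamma)}$, $\gamma\in\Gamma$, are orthonormal. Bessel's inequality gives $\sum_\gamma\chi(w,z,\gamma)^2\le1$. Hence, for each pattern $o$, the list

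$$\Gamma_o(z)=\{\gamma:\ \chi(o_{<j},z,\gamma)\ge1/F\text{ for some }j\le F\}$$

has at most $F^3$ members.

Call $(o,e)$ *bad* if $\Pi_e$ meets $\Gamma_o(z_1)\times\Gamma_o(z_2)$. We decode in the standard way (cf. [16]). For fixed $o$, label each vertex uniformly from its list, or arbitrarily if the list is empty. Each bad edge is satisfied with probability at least $F^{-6}$. By Fact 2, at most a fraction $F^6\delta=1/F$ of the edges are bad.

*Step 2: earlier hosts shut out later ones.* Define

$$A_j(o,z)=\sum_{t<j}(1-o_t)\,\beta(o_{<t},z).$$

We show that, if $(o,e)$ is not bad, then

$$\beta(o_{<j},e)\le|\Gamma|^2\exp\Big(-\tfrac18\big(\min_d A_j(o,z_d)-1\big)\Big).\tag{7}$$

Draw $\theta$ and $\sigma$ as in the definition of $\beta(o_{<j},e)$. If the tuple is busy, some service $(\theta,\alpha,s)$ holds a position $v$ with $v+s=\tau_{\le j}$, and therefore holds all prefixes of $v$. So, for every $t<j$ with $o_t=0$, the guest server (3) with index $\tau_{\le t}$ is not full. *This server depends only on $\xi_t$ and $\alpha$, and not on $s$.* Say that $\xi_t$ *blocks* $\alpha$ if the server is full. A busy tuple thus requires some $\alpha\in\Pi_e$ that is never blocked.

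Fix $\alpha\in\Pi_e$. Since $(o,e)$ is not bad, there is a side $d$ with $\alpha_d\notin\Gamma_o(z_d)$. The entry $\xi_t$ blocks $\alpha$ whenever the following three events occur:

- it selects side $d$;
- its host tuple is busy, with $b^*_d\ne h'_d(\alpha_d)$;
- its coin $\zeta$ equals $b^*_{3-d}$.

By (6), their joint probability is at least $\frac18(\beta(o_{<t},z_d)-1/F)$.

The placement is fixed, and the entries $\xi_t$ with $t<j$ are independent, with laws determined by $o_{<j}$ and $e$. Hence $\alpha$ is never blocked with probability at most $\exp(-(A_j(o,z_d)-1)/8)$. A union bound over $\alpha$ proves (7).

*Step 3: summing over frames.* The right side of (7) is at most $1/F$ when both $A_j(o,z_1)$ and $A_j(o,z_2)$ exceed $\Lambda$. Therefore, for every $(o,e)$,

$$\sum_j\beta(o_{<j},e)\le F\cdot\mathbf 1_{\rm bad}+1+\sum_{d=1}^2\sum_j\beta(o_{<j},e)\,\mathbf 1[A_j(o,z_d)\le\Lambda].$$

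By Step 1, the first two terms have total expectation at most 2. In the term for side $d$, condition on $z_d=z$. Averaging over $e$ then replaces $\beta(o_{<j},e)$ by $\beta(o_{<j},z)$. Both this quantity and $A_j(o,z)$ depend only on $o_{<j}$, while $o_j$ is an independent fair bit. Thus

$$\mathbb E_o\sum_j\beta(o_{<j},z)\mathbf 1[A_j(o,z)\le\Lambda]=2\,\mathbb E_o\sum_j(1-o_j)\beta(o_{<j},z)\mathbf 1[A_j(o,z)\le\Lambda].$$

The sum on the right adds up the increments $A_{j+1}-A_j\in[0,1]$ until $A_j$ first exceeds $\Lambda$. It is therefore at most $\Lambda+1$. The two sides together contribute at most $4(\Lambda+1)$, which proves (5) and Claim 3.

Since $|\Gamma|\le F^{7C_0}$, we have $\Lambda=O(\log F)$ and $|\Gamma|^2e^{-F/8}=o(F^{-2})$. The three claims prove the theorem. □

## IV. Algorithms

We now show that Theorem 2 is tight up to $O(\log F)$, and that it needs replicas of different sizes. We round a linear program (LP) on a tree from the top down, as in [5], imposing constraints on every subtree, as in [10]. The additional ingredient is a lottery for storage. Its winners are reweighted, as in unbiased weighted sampling [17], so that contention increases variances only by an additive constant per frame.

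### A. Relaxation over Copy Histories

Set $R_{n_0}=\infty$ and $c_{lnn_0}=0$. A *node* of depth $f\le F$ is a history $v=(l;n^0,\dots,n^f)$ of clouds, where $n^0$ initially holds $l$ and $r_l\le R_{n^t}$ for $t\ge1$. Its parent omits the last entry, and nodes of depth 0 are *roots*. For $f\ge1$, its cost is $c_{ln^{f-1}n^f}$ and its *site* is $(n^f,f)$. Write $r_v=r_l$.

A *plan* is a parent-closed set of nodes, containing the roots, such that the costs at each depth sum to at most $B$ and the distinct services at each site fit there. Every plan gives a feasible placement. Conversely, linking each replica of an optimal solution to its cheapest source gives a plan $S^*$ with at most one node per service and site.

For each node $v$ at an edge site and each $n$ with $a_{lnn^f}=1$, let $y_{vn}$ be the fraction of the requests $(l,n,f)$ served by $v$. Constraints (1b), (1d), and (1e) become *scheduling rows* in these variables. Each variable occurs in at most three of them.

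To respect the budgets exactly, we enumerate part of the solution, as is customary with several knapsack constraints [18]. We guess a plan $H$, with at most one node per service and site, and a number $V>0$. Introduce a variable $x_v$ for each node. A site is *guarded* if it is an edge site containing a node of $H$. The *guarded rows* are the following constraints on the variables $x_v$ with $v\notin H$:

- for each depth, the total cost is at most the budget left by $H$;
- for each guarded site, $\sum_v r_vx_v$ is at most the storage left by $H$.

Let $g$ be their number, and put $\eta=1/(10^8F^6g)$. Row 0 states that the objective is at most $V$.

Scale all scheduling rows, guarded rows, and row 0 to have right side 1. If a right side is zero, fix the variables with positive coefficients to zero instead. Let $\alpha_i(v)$ be the contribution of the variables of $v$ to row $i$. Let $\ell_i(v)$ be the sum of $\alpha_i$ over $v$ and its descendants. Put $\eta_i=\eta$ for guarded rows and $\eta_i=1$ for the others. The program $\mathrm{LP}(H,V)$ asks for $x,y\ge0$ such that

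$$x_v=1\ \ (v\in H),\qquad x_v\le x_{\mathrm{parent}(v)}\ \ (v\notin H),\tag{8a}$$

$$\sum_{v\text{ at }(n,f)}r_vx_v\le R_n\quad\text{for each unguarded edge site},\tag{8b}$$

$$\sum_v\alpha_i(v)\le1,\qquad\ell_i(v)\le\eta_ix_v\ \ (v\notin H),\quad\text{for each row }i,\tag{8c}$$

$$\sum_v\alpha_0(v)\ge1/2.\tag{8d}$$

**Lemma 2.** *If $\mathrm{OPT}>0$, then $\mathrm{LP}(H,V)$ is feasible for some power of two $V\in[\mathrm{OPT}/2,\,2\,\mathrm{OPT}]$ and some $H$ whose number of non-root nodes is bounded by a function of $F$.*

*Proof.* Let $H_0$ consist of the roots. Given $H_t\subseteq S^*$, call the components of the forest $S^*\setminus H_t$ *branches*. A branch is *big* if it contributes more than $\eta(H_t)$ to some guarded row of $H_t$. There are at most $g(H_t)/\eta(H_t)$ big branches. Form $H_{t+1}$ by adding their top nodes. For $t\le2F$, the number of non-root nodes of $H_t$ is then bounded in terms of $F$.

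A node belongs to a big branch for at most $F$ values of $t$, because each time another node of its history is added. Hence, for some $t<2F$, the big branches account for at most half of the optimal value. Take $H=H_t$ and delete these branches. Choose $V$ so that the remaining value lies in $(V/2,V]$. The indicator vector of the remaining nodes, with their original schedule, satisfies (8). □

### B. Separating Large and Small Replicas

We designate each edge cloud $n$ as *single* or *shared*. A fractional solution is *separated* if every $v\notin H$ with $x_v>0$ satisfies $r_v>R_n/4$ when it is at a single cloud $n$, and $r_v\le R_n/2$ when it is at a shared cloud $n$.

To *prune* a node outside $H$ is to set its variables and those of its descendants to zero. This preserves (8a)–(8c).

**Lemma 3.** *A solution can be separated by random pruning so that each node is retained with probability at least $\pi$, where $\pi=1$ for unmixed instances and $\pi=1/\min\{8F,\Delta\}$ in general.*

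*Proof.* Unmixed instances need no pruning. Otherwise, call a size class *critical* for $n$ if it meets $(R_n/2,R_n]$. A cloud has at most two critical classes. Their sizes exceed $R_n/4$, and every other size that fits is at most $R_n/2$.

Mark some classes, and make a cloud single exactly when one of its critical classes is marked. Prune each node outside $H$ whose class is unmarked. Also prune each node outside $H$ that is at a single cloud for which its class is not critical. The result is separated.

Suppose classes are marked independently with probability $1/(4F)$. A node is retained if its class is marked and no other critical class of a cloud in its history is marked. This has probability at least $\frac1{4F}(1-\frac{2F}{4F})=\frac1{8F}$. If instead we mark one of the $\Delta$ occupied classes uniformly, the probability is at least $1/\Delta$. We use the better rule. □

### C. Approximation Algorithm for Service Placement

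Fix a separated solution of (8a)–(8c), and ignore nodes with $x_v=0$. At an unguarded edge site of cloud $n$, set $\bar r_l=1$ if $n$ is single, and $\bar r_l=2r_l/R_n$ if it is shared. For the nodes at this site, separation and (8b) give

$$0<\bar r_l\le1,\qquad\sum_v\bar r_{l(v)}x_v\le4.\tag{9}$$

**Lemma 4.** *Given weights $u_l>0$ for some of the services at this site, put*

$$p_l=\frac{u_l}{u_l+\sum_{l'\ne l}\bar r_{l'}u_{l'}}.$$

*We can efficiently sample $X_l\in\{0,1\}$ such that $\mathbb EX_l=p_l$, distinct variables have nonpositive covariance, and the selected services fit.*

*Proof.* Since $\bar r_l\le1$, we have $p_l\le u_l/\sum_{l'}\bar r_{l'}u_{l'}$, so $\sum_l\bar r_lp_l\le1$. Apply pairwise dependent rounding [19]. While two coordinates are fractional, move them in opposite directions, preserving this weighted sum, until one is integral. Choose between the two possible moves so that the expected change is zero. No step increases the expected product of two distinct coordinates.

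If one fractional coordinate remains, round it up with probability equal to its value. This adds less than 1 to the weighted sum, so $\sum_l\bar r_lX_l<2$. Thus a single cloud receives at most one service, and a shared cloud receives total size below $R_n$. □

**Algorithm 1: Rounding with Reweighting**

1. Set $w_v=1$ for $v\in H$.
2. For $f=1,\dots,F$, process the nodes $v\notin H$ of depth $f$ in two steps.
   - **(a)** Let $\tilde w_v=w_{\mathrm{parent}(v)}\,x_v/x_{\mathrm{parent}(v)}$. If $\tilde w_v\ge2$, set $w'_v=\tilde w_v$. Otherwise, independently set $w'_v=2$ with probability $\tilde w_v/2$, and $w'_v=0$ with the remaining probability.
   - **(b)** At each unguarded edge site, let $u_l$ be the sum of $w'_v$ over the nodes of service $l$. Apply Lemma 4 to the positive $u_l$, independently across sites. Set $w_v=w'_vX_l/p_l$, or $w_v=0$ if $u_l=0$. At all other sites, set $w_v=w'_v$.
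3. If $S=\{v:w_v>0\}$ is a plan, return its placement with an optimal schedule, computed by LP. Otherwise, return the empty placement.

The set $S$ is parent-closed and fits at every unguarded site. Every $v\in S\setminus H$ has $w_v\ge2$. Put

$$Q_v=w_v/x_v,\qquad Z_i=\sum_v\alpha_i(v)Q_v.$$

**Lemma 5.** *For every node $v$ and row $i$, we have $\mathbb EQ_v=1$ and $\mathrm{Cov}(Q_v,Z_i)\le6F\eta_i$. Consequently, $\mathbb EZ_i\le1$ and $\mathrm{Var}(Z_i)\le6F\eta_i$.*

*Proof.* Let $Q'_v=w'_v/x_v$, with $Q'_v=1$ on $H$. Along the history of a node, the successive values of $Q'$ and $Q$ form a martingale with respect to the $2F$ steps. It starts at 1, and we keep it constant after the node's depth.

For nodes of different services, the increments have nonpositive conditional covariance at every step. The product of their martingales is therefore a supermartingale. In particular,

$$\mathbb E[Q'_vQ'_{v'}]\le1\quad\text{for nodes of equal depth and different services}.\tag{10}$$

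By orthogonality of martingale increments, $\mathrm{Cov}(Q_v,Z_i)$ is the sum of the expected conditional covariances over all steps. In a step at depth $f$, the increment for $Z_i$ is the sum, over nodes $v'$ of depth $f$, of $\ell_i(v')$ times the increment for $v'$. Let $a$ be the node of depth $f$ in the history of $v$. If there is none, or if $a\in H$, this depth contributes zero.

In step (a), independence leaves only $v'=a$. The conditional variance of $w'_a$ is at most $2\tilde w_a$, and $\mathbb E\tilde w_a=x_a$. By (8c), the contribution is at most $2\ell_i(a)/x_a\le2\eta_i$.

In step (b), we may assume that $a$ is at an unguarded edge site and $w'_a>0$. Only nodes $v'$ with the same site and the same service $l$ can contribute positively. Their conditional contribution is

$$Q'_a\Big(\frac1{p_l}-1\Big)\sum_{v'}\ell_i(v')Q'_{v'}\ \le\ \eta_iQ'_a\Big(\frac1{p_l}-1\Big)u_l\ =\ \eta_iQ'_a\sum_{l'\ne l}\bar r_{l'}u_{l'}.$$

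By (9) and (10), the expectation of the last expression is at most $4\eta_i$. Summing over depths gives $6F\eta_i$. The consequences follow from $\alpha_i\ge0$ and $\sum_v\alpha_i(v)\le1$. □

Lemmas 2–5 together yield the guarantee.

**Theorem 3.** *For every fixed $F$, problem (1) has a randomized polynomial-time algorithm with ratio*

$$\frac1{120\,F\min\{8F,\Delta\}}\ \ge\ \frac1{960F^2}.$$

*On unmixed instances, the ratio is $1/(120F)$.*

*Proof.* For every guess $(H,V)$ with a feasible LP, solve it, apply Lemma 3, and run Algorithm 1. Return the best result. It suffices to analyze the guess from Lemma 2.

Condition on the pruning, and let $V'$ be the remaining fractional value. For each scheduling variable, let $D_{vn}=1+\sum_iZ_i$, summed over the at most three scheduling rows containing it. Define

$$\hat y_{vn}=y_{vn}Q_v/D_{vn}.$$

This schedule is supported on $S$. It satisfies each scheduling row $i$, because every term of $Z_i$ has been divided by at least $Z_i$.

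Lemma 5 gives $\mathbb E[Q_vD_{vn}]\le1+3(1+6F)\le22F$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\frac{Q_v}{D_{vn}}\Big]\ge\frac{(\mathbb EQ_v)^2}{\mathbb E[Q_vD_{vn}]}\ge\frac1{22F}.$$

So the value $Y$ of $\hat y$ satisfies $\mathbb EY\ge V'/(22F)$.

Since surviving nodes outside $H$ have weight at least 2, the set $S$ uses at most $Z_i/2$ of a guarded row $i$. It can fail to be a plan only if some guarded $Z_i$ exceeds 2. By Chebyshev's inequality,

$$\Pr[\text{fail}]\le6F\eta g=6\cdot10^{-8}F^{-5}.$$

Also $Y\le VZ_0$ and $\mathbb EZ_0^2\le7F$. Hence

$$\mathbb E[Y\mathbf 1_{\rm fail}]\le V\sqrt{7F\cdot6\cdot10^{-8}F^{-5}}\le\frac V{1500F^2}.$$

Finally, average over the pruning. Lemma 3 and (8d) give $\mathbb EV'\ge\pi V/2$. Using $\pi\ge1/(8F)$ and $V\ge\mathrm{OPT}/2$, the expected output is at least

$$\frac{\pi V}{44F}-\frac V{1500F^2}\ge\frac{\pi V}{60F}\ge\frac{\pi\,\mathrm{OPT}}{120F}.\qquad\square$$

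### D. Complexity

There are $O(|L|(|N|+1)^{F+1})$ nodes, and $H$ contains a bounded number of non-root nodes. A positive optimum has polynomial bit length, so polynomially many values of $V$ suffice. The running time is thus polynomial for fixed $F$. Its exponent is very large and grows doubly exponentially with $F$. The algorithm serves to show that the lower bounds are nearly tight, and is not meant for deployment.

Table I collects the results.

**Table I. Approximation ratios for large fixed $F$ and arbitrary copying costs**

| Replica sizes | Achievable | NP-hard to exceed |
|---|---|---|
| Unmixed | $1/(120F)$ | $3/F$ |
| Boundedly many size classes | $\Omega(1/F)$ | $3/F$ |
| Arbitrary | $1/(960F^2)$ | $O(\log F/F^2)$ |

## V. Conclusions and Future Work

Assuming NP $\not\subseteq$ BPP, the best polynomial-time ratio for placement over a fixed number $F$ of frames is $F^{-2+o(1)}$ in general, and $\Theta(1/F)$ on unmixed instances. The difference arises because one large replica can cut off the copy histories of many small ones at once.

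A factor $O(\log F)$ remains between Theorems 2 and 3. Our construction uses $2^F$ size classes, while Theorem 3 shows that $\Omega(F/\log F)$ are necessary for hardness of this strength, so the exact dependence on $\Delta$ is also open. The lower bounds make no claim about metric copying costs or typical workloads, and they are consistent with the good performance on traces reported in [1].
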